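# A Super-Polylogarithmic Lower Bound for On-line Densest $k$-Subgraph, or Murphy's Law Holds for Complements

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor may irrevocably accept $k$ out of $n$ products while $m$ customers arrive on-line. If each customer wants any one product from a list, Awerbuch, Azar and Fiat showed that a randomized algorithm can be $O(\log n\log m)$ competitive. We show that no polylogarithmic ratio is possible if each customer wants two specific products together. This is the on-line densest $k$-subgraph problem, and its competitive ratio is at least $2^{(\log n)^c}$ for an absolute constant $c>0$. The bound is unconditional, holds for randomized algorithms against an oblivious adversary, and survives any polylogarithmic increase of the algorithm's budget.

It follows that disjunctions are the only fixed non-constant monotone demand patterns with a polylogarithmic ratio, and that budgeted on-line network design has no such ratio even on an undirected star. The hard budget is essential. If the budget need only hold in expectation, we give an $O(\log n\log m)$ competitive algorithm for customers who each want one bundle of any size.

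## 1 Introduction

### 1.1 The Problem

There are $n$ products, a budget $k$, and a sequence of at most $m$ customers. The numbers $n,m,k$ are known in advance. On arrival, a customer reveals a non-empty *bundle* of products. The algorithm may accept products at any time, up to a total of $k$, and may never give one back. A customer pays one unit if every product in its bundle is accepted by the time it arrives, counting products accepted in response to that arrival. Otherwise the customer is lost.

The off-line optimum, $\mathrm{opt}$, is the largest number of customers whose bundles fit in one set of $k$ products. A randomized algorithm is $\gamma$ competitive if its expected profit is at least $\mathrm{opt}/\gamma$ on every fixed sequence. All logarithms are to base 2.

When all bundles have size two, the products are the vertices of a graph and the customers are its edges. We call this case *on-line densest $k$-subgraph*.

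### 1.2 Related work

Awerbuch, Azar and Fiat [AAF] introduced this model of irrevocable investment for *substitutes*: a customer lists several products and pays if at least one has been accepted. See also [AAFL96]. A deterministic investor is subject to Murphy's law, since demand for a product can stop as soon as it is accepted. They showed that random thresholds give a competitive ratio of $O(\log n\log m)$, with a matching lower bound over a wide range of parameters. The minimization version also has a polylogarithmic ratio [AAABN09].

Many investments are *complements*: a player needs a disc, and a connection needs both of its access links. We ask whether randomization still beats Murphy's law for them. The only earlier lower bound we know for on-line densest $k$-subgraph is the polylogarithmic one inherited from single products. The off-line problem has an $O(n^{1/4+\varepsilon})$ approximation [BCCFV10] and conditional hardness results such as [Kho06]. Computational hardness says nothing about on-line algorithms with unlimited running time.

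The closest earlier work is by Hoppenworth, Long, Mahabadi and Tarnawski [HLMT26]. They proved an unconditional $\exp(\Omega(\sqrt{\log n}))$ lower bound for on-line label cover (Min-Rep) and directed Steiner network. Their instance hides a low-degree polynomial and reveals one fresh symbol of it per round. A solution buys values at points and polynomials on lines. We use this outline, including their argument that old purchases are compatible with few values of the fresh symbol.

In label cover, a request is a disjunction of many pairs and counts only once. In our problem every pair pays separately, and this makes their instance easy. A line carries far more polynomials than point values. An algorithm can therefore buy all values on a few lines and collect full profit from every polynomial on those lines. Our main task is to prevent this, even when the whole budget is spent on a single line.

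This calls for an unbalanced expander. Such expanders are known from Parvaresh–Vardy codes [GUV09], multiplicity codes [KT22] and randomly punctured Reed–Solomon codes [LP20]. We need one whose copies fit together as local views of a single short code, and we prove the required expansion directly.

### 1.3 Our results

Our main result is the following.

**Theorem 1.1** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large $n$, with $g=2^{(\log n)^c}$. There are a budget $k$, a number $l\ge gk$, and a distribution over sequences of at most $n$ distinct edges of a bipartite graph on $n$ vertices, such that:*

- *Every sequence in the support has $\mathrm{opt}\ge l$.*
- *For $1\le B\le g$, every randomized on-line algorithm that never accepts more than $Bk$ vertices has expected profit at most $Bl/g$.*

*In particular, the competitive ratio of on-line densest $k$-subgraph is at least $2^{(\log n)^c}$.*

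The algorithm may know the distribution and may use unlimited computation. The proof gives $c=1/750$, which we have not optimized. We do not determine the true ratio; in particular, we do not know whether it is $n^{o(1)}$.

The theorem shows how far the result of [AAF] extends. Fix a non-constant monotone Boolean function $\psi$ of $\ell$ variables. In the *$\psi$-problem*, each customer names an $\ell$-tuple of distinct products. It pays if $\psi$ is true on the bits that indicate which of them have been accepted.

**Corollary 1.2** *If $\psi$ is a disjunction of variables, the $\psi$-problem has randomized competitive ratio $O(\log n\log m)$. For every other fixed non-constant monotone $\psi$, the ratio is $\Omega(2^{(\log n)^c})$, even when $m\le n$.*

In undirected graphs, connecting all arriving pairs at minimum cost has logarithmic competitive ratio [BC97]. So does the prize-collecting version [QUW17]. A hard budget changes this.

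**Corollary 1.3** *Suppose that an algorithm may buy $k$ links of a known undirected graph, and earns one unit for each terminal pair that is connected when it arrives. The bounds of Theorem 1.1 hold for this problem on a star with $n$ leaves.*

Finally, the lower bound disappears if the budget need only be met on average.

**Theorem 1.4** *For bundles of arbitrary sizes, there is a polynomial-time randomized on-line algorithm that accepts at most $k$ products in expectation and has expected profit $\Omega(\mathrm{opt}/(\log n\log m))$.*

Section 2 gives the short proof of Theorem 1.4. Section 3, which is independent of it, proves Theorem 1.1 and the corollaries.

## 2 An algorithm and its analysis

The algorithm follows the best set in hindsight at a random price. Its ingredients are the monotonicity of supermodular maximizers [Top78], the be-the-leader inequality [KV05], and the geometric distribution of thresholds from [AAF].

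### 2.1 Basic definitions

For a price $p>0$ and a set $A$ of products, let $G_t(A)$ be the number of the first $t$ customers whose bundles lie in $A$, minus $p|A|$. This function is supermodular:
$$G_t(A\cup A')+G_t(A\cap A')\ge G_t(A)+G_t(A').$$
Its maximizers are therefore closed under union. Let $A_t(p)$ be the largest maximizer and let $\Phi_t(p)\ge 0$ be the maximum. Both can be found by a minimum cut computation [Pic76].

**Lemma 2.1** *For a fixed price $p$, the sets $A_t(p)$ increase with $t$. An algorithm that holds $A_\tau(p)$ at each time $\tau\le t$ earns at least $\Phi_t(p)$ by time $t$.*

**Proof:** Write $A=A_t(p)$ and $A'=A_{t-1}(p)$. Since $G_t-G_{t-1}$ is monotone,
$$G_t(A\cup A')-G_t(A)\ge G_{t-1}(A\cup A')-G_{t-1}(A)\ge G_{t-1}(A')-G_{t-1}(A\cap A')\ge0 .$$
Thus $A\cup A'$ maximizes $G_t$, and $A'\subseteq A$. Also $\Phi_t(p)-\Phi_{t-1}(p)\le G_t(A)-G_{t-1}(A)$, which is the payment of customer $t$. ■

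### 2.2 The On-line Algorithm

Let $\ell=\lceil\log n\rceil+2$.

1. Choose $l$ uniformly among the powers of two in $[1,m]$. For $0\le j\le\ell$, set $p_j=(2-j/\ell)\,l/(4k)$.
2. Let $\pi_j=2^{-j-1}$ for $j<\ell$, and $\pi_\ell=2^{-\ell}$. Choose the price $p=p_j$ with probability $\pi_j$.
3. At time $t$ compute $s_t=\sum_j\pi_j|A_t(p_j)|$. If $s_t\le k$, accept all of $A_t(p)$.
4. The first time that $s_t>k$, accept all of $A_t(p)$ with probability $\beta=(k-s_{t-1})/(s_t-s_{t-1})$. Accept nothing afterwards.

### 2.3 The Analysis

**Proof of Theorem 1.4:** Given $l$, the numbers $s_t$ do not depend on the chosen price. By Lemma 2.1, the expected number of accepted products is at most $k$.

Assume $\mathrm{opt}\ge1$. With probability at least $1/(1+\log m)$ we have $l\le\mathrm{opt}<2l$, and we condition on this event. If step 4 is never reached, Lemma 2.1 gives profit at least $\mathrm{opt}-p_0k\ge l/2$.

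Otherwise let $\delta=l/(4k\ell)$ be the difference between consecutive prices. Evaluating $A_t(p_j)$ at the price $p_{j+1}$ shows that $\Phi_t(p_{j+1})\ge\delta|A_t(p_j)|$. Since $\pi_{j+1}\ge\pi_j/2$ and $\pi_\ell n\le k/2$, for every $t$ we have
$$\Psi_t:=\sum_j\pi_j\Phi_t(p_j)\ge\frac\delta2\Big(s_t-\frac k2\Big).$$
If step 4 occurs at time $t$, the expected profit is at least
$$\beta\Psi_t+(1-\beta)\Psi_{t-1}\ge\frac\delta2\cdot\frac k2=\frac{l}{16\ell}.$$
In both cases the conditional expected profit is $\Omega(\mathrm{opt}/\log n)$. ■

## 3 The lower bounds

The input will have $h$ rounds, each of which reveals one coefficient of a hidden function $f$. The optimum buys the value of $f$ at every position and reuses these vertices in all rounds. In each round the positions are grouped into blocks, and on each block $f$ is a univariate polynomial of low degree. Edges join candidate polynomials to their values.

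We need any affordable family of candidates to take many different values at most positions of a block. This forces the on-line algorithm to pay for new values in every round. Section 3.1 proves this property, Section 3.2 defines the input, and Section 3.3 bounds the two profits.

### 3.1 An expansion theorem

Let $d,\kappa,S$ be positive integers and let $J\ge2$ be even. Put $R=J^2$ and $T=(d+1)\kappa$, and let $L\ge T^2$ be an integer. Let $\mathbb F$ be a finite field with distinct elements $\alpha_1,\dots,\alpha_S$. Let $z_1,\dots,z_R\in\mathbb F^*$ satisfy the following condition:
$$\text{the products }\ \prod_j z_j^{a_j},\quad a_j\in\mathbb Z,\ |a_j|\le dJ,\ \text{ are all distinct.}\tag{1}$$

A *seed* is a pair $\sigma=(\lambda,\mu)\in\{0,\dots,L-1\}^S\times\{0,1\}^R$. There are $q=L^S2^R$ seeds. Write $z^\mu=\prod_jz_j^{\mu_j}$, and associate with $\sigma$ the evaluation point
$$\theta_\sigma=z^\mu\prod_{i=1}^S(Y-\alpha_i)^{\lambda_i}\in\mathbb F[Y].$$
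A *candidate* is a polynomial $U(X)=\sum_{e=0}^du_eX^e$ with coefficients $u_e\in\mathbb F[Y]$.

**Theorem 3.1** *Let*
$$\varepsilon\ge2^{-S}+S(d+1)T\,J^{-J/8},\qquad \rho\ge S\,(d+1)^{4\kappa/(R\log J)} .$$
*For every set $F$ of at most $2^\kappa$ candidates and all finite sets $V_\sigma\subseteq\mathbb F[Y]$,*
$$\big|\{(U,\sigma):U\in F,\ U(\theta_\sigma)\in V_\sigma\}\big|\le\varepsilon q|F|+\rho\sum_\sigma|V_\sigma| .$$

The proof tries to recover $U\in F$ from the single value $U(\theta_\sigma)$. Relative to $F$, each coefficient of $U$ is described by a few corrections. The part $\lambda$ of the seed moves these corrections apart, so that they can be read one at a time. The part $\mu$ then usually tells us to which coefficient each correction belongs.

We need two lemmas. Every non-zero $u\in\mathbb F[Y]$ has a unique expansion in powers of $Y-\alpha$. If its first non-zero term is $\gamma(Y-\alpha)^o$, we call this the *lowest term* of $u$ at $\alpha$, and we call $o$ the *order*.

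**Lemma 3.1** *Let $G\subseteq\mathbb F[Y]$ with $1\le|G|\le2^\kappa$, and let $\alpha\in\mathbb F$. There is a polynomial $u^*$ such that each $u\in G$ can be written as*
$$u=u^*+\Delta_1(u)+\dots+\Delta_{\ell(u)}(u),\qquad 0\le\ell(u)\le\kappa,$$
*with the following properties. The $\Delta_i(u)$ are non-zero and have strictly increasing orders at $\alpha$. If $\Delta_i(u)$ and $\Delta_i(u')$ have the same lowest term for all $i\le j$, then $\Delta_i(u)=\Delta_i(u')$ for all $i\le j$.*

**Proof:** We use a heavy path decomposition [ST83]. Write the members of $G$ as strings of digits in base $Y-\alpha$, lowest digit first, padded to a common length. Form the tree of their prefixes. At each internal node, designate as *heavy* one child with the largest number of leaves below it. Let $\mathrm{leaf}(\nu)\in G$ be the leaf reached from $\nu$ by following heavy children.

Let $\nu_0$ be the root and put $u^*=\mathrm{leaf}(\nu_0)$. Let $\nu_1,\dots,\nu_\ell$ be the non-heavy children on the path to $u$. Entering such a child at least halves the number of leaves, so $\ell\le\kappa$. Set $\Delta_j(u)=\mathrm{leaf}(\nu_j)-\mathrm{leaf}(\nu_{j-1})$. These differences sum to $u-u^*$.

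The two leaves in $\Delta_j(u)$ first differ at the digit that leads into $\nu_j$. The orders therefore increase strictly. Moreover, $\nu_{j-1}$ and the lowest term of $\Delta_j(u)$ determine $\nu_j$. The last claim follows by induction. ■

For the second lemma, put
$$P=J^{R/4},\qquad \eta=J^{-J/8}.$$
Let $\mathbb F^*$ act on $\mathbb Z\times\mathbb F^*$ by multiplying the second coordinate. We write $z^{e\mu}$ for $(z^\mu)^e$.

**Lemma 3.2** *Let $A,A'\subseteq\mathbb Z\times\mathbb F^*$ be finite with $|A|\le P$, and let $e$ be an integer with $1\le|e|\le d$. For uniform $\mu\in\{0,1\}^R$,*
$$E_\mu\,|z^{e\mu}A'\cap A|\le\eta\sqrt{|A||A'|}.$$

**Proof:** This is the standard passage from return probabilities to isoperimetry; compare [Var85]. Define an operator $H$ by $(H\phi)(y)=E_\mu\,\phi(z^{e\mu}y)$. The left side equals $\langle1_{A'},H1_A\rangle$, which is at most $\sqrt{|A'|}\,\|H1_A\|_2$. We may assume that $A$ is non-empty.

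The operator $(H^*H)^J$ averages over the multiplier $\prod_jz_j^{eN_j}$. Here the $N_j$ are independent, and each $N_j+J$ is binomial with parameters $2J$ and $1/2$. Each value of $N_j$ has probability at most $\binom{2J}J4^{-J}\le J^{-1/2}$. By (1), each multiplier has probability at most $J^{-R/2}$.

Since $H^*H$ is positive semidefinite, Jensen's inequality applied to its eigenvalues gives
$$\left(\frac{\|H1_A\|_2^2}{|A|}\right)^{J}\le\frac{\langle1_A,(H^*H)^J1_A\rangle}{|A|}\le|A|\,J^{-R/2}\le J^{-R/4}.$$
As $R=J^2$, we get $\|H1_A\|_2\le\eta\sqrt{|A|}$. ■

**Proof of Theorem 3.1:** We may assume that $F$ is non-empty.

*Separating the corrections.* For each $i\le S$ and each $e$, apply Lemma 3.1 to the set $\{u_e:U\in F\}$ at the point $\alpha_i$. These decompositions do not depend on the seed. For a fixed $i$, they give
$$U(X)=U^*(X)+\sum_{(e,\Delta)}\Delta\,X^e ,\tag{2}$$
where $U^*$ is the same for all $U\in F$ and the sum has at most $T$ terms. We call the pairs $(e,\Delta)$ the *corrections* of $U$ at $\alpha_i$.

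The order of $\Delta\theta_\sigma^e$ at $\alpha_i$ is the order of $\Delta$ plus $e\lambda_i$. Say that $(i,\lambda)$ *separates* $U$ if these orders are distinct over all corrections of $U$ at $\alpha_i$. Two corrections with the same $e$ never collide. Two with different $e$ collide for at most one value of $\lambda_i$. So $(i,\lambda)$ fails to separate $U$ with probability at most $\binom T2/L\le1/2$. This event depends only on $\lambda_i$, and hence
$$\Pr_\lambda[\text{no }(i,\lambda)\text{ separates }U]\le2^{-S}.\tag{3}$$

*The tree of signatures.* Fix $i$ and $\lambda$, and let $F'$ be the set of members of $F$ that $(i,\lambda)$ separates. The *signature* of a correction $(e,\Delta)$ is the triple $(e,o,\gamma)$, where $\gamma(Y-\alpha_i)^o$ is the lowest term of $\Delta\,\theta_{(\lambda,0)}^{\,e}$. It determines the lowest term of $\Delta$.

For $U\in F'$, list its signatures by increasing $o$. Corrections with the same $e$ keep their original order. By Lemma 3.1, a prefix of the list determines the corresponding corrections. In particular, different members of $F'$ have different lists.

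Form the tree whose nodes are the prefixes of these lists. The *weight* of a node is the number of $U\in F'$ whose list begins with it. Order the children of each node by non-increasing weight. Call the first $P$ children *frequent* and the others *rare*. A rare node has at most $1/P$ of its parent's weight, so any path from the root contains at most
$$\frac\kappa{\log P}=\frac{4\kappa}{R\log J}$$
rare nodes. The tree and its ordering do not depend on $\mu$.

Given $\mu$, a node whose last signature is $(e,o,\gamma)$ *shows* the pair $(o,\gamma z^{e\mu})$. Two distinct siblings that show the same pair have different values of $e$. A node is *masked* if an earlier frequent sibling shows the same pair. Call $U$ *good for $(i,\sigma)$* if $U\in F'$ and no node on its path is masked.

*Few good candidates share a value.* Fix $\mu$ and $a\in\mathbb F[Y]$. Consider the subtree formed by the paths of the good candidates with $U(\theta_\sigma)=a$. At a node $\nu$ of this subtree, subtract from $a$ the value $U^*(\theta_\sigma)$ and the terms $\Delta\theta_\sigma^e$ of the corrections determined by $\nu$. By (2), the remainder is the sum of the remaining terms of any of these candidates whose path contains $\nu$. Those terms are non-zero and have distinct orders.

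If the remainder is zero, no such candidate has a further term. Then $\nu$ is a leaf of the subtree and corresponds to exactly one candidate.

If the remainder is non-zero, every such candidate continues to a child that shows the order and coefficient of the remainder's lowest term. All children of $\nu$ in the subtree thus show the same pair, and there are at most $d+1$ of them. If there are at least two, then all are rare. Otherwise the earliest of them would be frequent and would mask the others.

The subtree therefore branches at most $\kappa/\log P$ times on any path, each time into at most $d+1$ children. Counting its leaves gives
$$\big|\{U:\ U\text{ is good for }(i,\sigma),\ U(\theta_\sigma)=a\}\big|\le(d+1)^{4\kappa/(R\log J)}.\tag{4}$$

*Few candidates are masked.* Fix a node $\nu$ of the full tree. For an integer $w\ge1$, let $A'_{e,w}$ be the set of pairs $(o,\gamma)$ such that $\nu$ has a child of weight at least $w$ with last signature $(e,o,\gamma)$. Let $A_{e,w}\subseteq A'_{e,w}$ consist of the pairs that come from frequent children. Then $|A_{e,w}|\le P$.

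Suppose that a child with last signature $(e,o,\gamma)$ is masked by a sibling with exponent $e'$. That sibling is frequent and at least as heavy. Hence $(o,\gamma z^{(e-e')\mu})\in A_{e',w}$ for every $w$ up to the weight of the masked child. The total weight of the masked children of $\nu$ is therefore at most
$$\sum_{w\ge1}\sum_{e\ne e'}\big|z^{(e-e')\mu}A'_{e,w}\cap A_{e',w}\big| .$$
By Lemma 3.2 and Cauchy–Schwarz, its expectation over $\mu$ is at most
$$\eta\sum_w\Big(\sum_e\sqrt{|A'_{e,w}|}\Big)^2\le\eta(d+1)\sum_w\sum_e|A'_{e,w}| .$$
The last double sum is the total weight of the children of $\nu$. The weights of all non-root nodes sum to at most $T|F|$. Summing over $\nu$,
$$E_\mu\,\big|\{U\in F':U\text{ is not good for }(i,\sigma)\}\big|\le\eta(d+1)T|F|.\tag{5}$$

*Conclusion.* By (3), and by (5) summed over $i$, at most $\varepsilon q|F|$ pairs $(U,\sigma)$ have $U$ good for no $(i,\sigma)$. By (4) summed over $i$, at most $\rho\sum_\sigma|V_\sigma|$ of the other pairs satisfy $U(\theta_\sigma)\in V_\sigma$. ■

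### 3.2 The input distribution

**Parameters.** Let $r$ be a sufficiently large power of two. The vectors in $\{0,\dots,r-1\}^r$ have fewer than $r^3$ different squared lengths. We can therefore choose
$$h=r^{r-3}$$
distinct vectors $v_1,\dots,v_h$ with a common squared length $d$, where $2\le d+1\le r^3$. They satisfy
$$\langle v_t,v_t\rangle=d,\qquad 0\le\langle v_s,v_t\rangle<d\quad\text{for }s\ne t.\tag{6}$$
The entries of each vector sum to at most $r^2$. As in matching vector codes [DGY11], these vectors will serve both as exponents and as directions.

Set
$$S=r^2,\qquad J=r^{120},\qquad R=r^{240},\qquad\kappa=5Rr\log r,\qquad L=r^{490}.$$
Then $T=(d+1)\kappa\le r^{245}$, so $L\ge T^2$.

Let $\mathbb F$ be the field with $2^{2\kappa}$ elements. Fix distinct $\alpha_1,\dots,\alpha_S\in\mathbb F$ and a generator $\omega$ of $\mathbb F^*$. For $1\le j\le2R$ put
$$z_j=\omega^{(2dJ+1)^{j-1}}.$$
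Since $(2dJ+1)^{2R}<|\mathbb F|$, uniqueness of balanced expansions in base $2dJ+1$ shows that any $R$ of these elements satisfy (1). We have $4\kappa/(R\log J)=r/6$. Thus Theorem 3.1 applies to any $R$ of the $z_j$, with
$$\varepsilon=r^{-r},\qquad\rho=r^{2+r/2}.$$
Note that $q=L^S2^R$ is divisible by $h$, and that $\rho\le\varepsilon q$.

**Positions.** The *large box* is $\{0,\dots,4SLr^2-1\}^r$ and the *small box* is $\{0,\dots,8r^2-1\}^r$. A *position* is a tuple
$$x=(x_1,\dots,x_S;\ y_1,\dots,y_{2R}),$$
with each $x_i$ in the large box and each $y_j$ in the small box. Let $N$ be the number of positions, and let the budget be $k=2N$. Then
$$\log N=Sr\log(4SLr^2)+2Rr\log(8r^2)=(4+o(1))Rr\log r,$$
and hence
$$r^rk<2^\kappa.\tag{7}$$

This calculation explains the choice of $R$. The logarithm of the budget grows only linearly in $R$, whereas $\log P$ grows like $R\log R$. Taking $R$ to be a large power of $r$ makes the loss $\rho$ much smaller than the number of rounds $h$.

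For $1\le s\le h$ define the non-zero polynomial
$$\varphi_s(x)=\prod_{i=1}^S(Y-\alpha_i)^{\langle v_s,x_i\rangle}\prod_{j=1}^{2R}z_j^{\langle v_s,y_j\rangle}\in\mathbb F[Y].$$
Its degree is at most $D=S\cdot r^2\cdot4SLr^2=4r^{498}$.

**Blocks.** Fix $t$. Partition each box into maximal arithmetic progressions with difference $v_t$. Starting from its first point, cut each progression into *segments* of $\ell$ consecutive points, where $\ell=L$ in the large box and $\ell=2$ in the small box. Fewer than $\ell$ points are left over at the end of each progression.

Adding $(\ell-1)v_t$ to a leftover point takes it out of the box. The fraction of leftover points is therefore at most $(\ell-1)r^2$ divided by the side length. This is at most $1/(4S)$ in the large box and $1/8$ in the small box.

Call a position *active* for $t$ if no $x_i$ is left over and at least $R$ of the $y_j$ are not left over. For a uniform position, the first condition fails with probability at most $1/4$ by a union bound. The second fails with probability at most $1/4$ by Markov's inequality. So at least $N/2$ positions are active.

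Given an active position, let $j_1,\dots,j_R$ be the first $R$ indices whose $y_j$ is not left over. Let each of $x_1,\dots,x_S,y_{j_1},\dots,y_{j_R}$ range over its segment, and keep the other coordinates fixed. The resulting $q$ positions form a *$t$-block*. They all have the same indices $j_1,\dots,j_R$, so the $t$-blocks partition the active positions. Their number lies between $N/(2q)$ and $N/q$.

In a $t$-block $C$, let $x^0$ be the position at which every varying coordinate is first in its segment. For a seed $\sigma=(\lambda,\mu)$, obtain $x^\sigma$ from $x^0$ by adding $\lambda_iv_t$ to each $x_i$ and $\mu_iv_t$ to each $y_{j_i}$. This identifies $C$ with the set of seeds. When working in $C$, we define $\theta_\sigma$ using $z_{j_1},\dots,z_{j_R}$. Then
$$\varphi_s(x^\sigma)=\varphi_s(x^0)\,\theta_\sigma^{\langle v_s,v_t\rangle}\qquad\text{for all }s.\tag{8}$$

**The graph.** There are two kinds of vertices.

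- A *point vertex* is a pair $(x,a)$, where $x$ is a position and $a\in\mathbb F[Y]$ has degree at most $2D$.
- A *$t$-block vertex* is a tuple $(t,C,j,U)$. Here $C$ is a $t$-block, $j\in\{1,\dots,q/h\}$ is a copy number, and $U$ is a candidate whose coefficients have degree at most $D$.

Join $(t,C,j,U)$ to the $q$ point vertices $(x^\sigma,U(\theta_\sigma))$, where $x^\sigma$ ranges over $C$. These vertices exist because $U(\theta_\sigma)$ has degree at most $D+dSL\le2D$.

For $b\in\mathbb F$, say that $(t,C,j,U)$ has *type $b$* if $u_d=b\,\varphi_t(x^0)$. A vertex has at most one type.

There are $N|\mathbb F|^{2D+1}$ point vertices. There are at most $N|\mathbb F|^{(d+1)(D+1)}$ block vertices, each of degree $q\le N$. The logarithms of the numbers of vertices and edges are thus $O(\kappa r^3D)=O(r^{742}\log r)$. For large $r$, both numbers are at most
$$2^{r^{750}}.\tag{9}$$

**The sequence.** Choose $b_1,\dots,b_h\in\mathbb F$ independently and uniformly. In round $t=1,\dots,h$, present all edges incident to the $t$-block vertices of type $b_t$, in an order that depends only on $t$ and $b_t$. No edge is presented twice.

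### 3.3 The Analysis

We begin with the off-line profit.

**Lemma 3.3** *For every choice of $b_1,\dots,b_h$, we have $\mathrm{opt}\ge kq/4$.*

**Proof:** Let $f(x)=\sum_sb_s\varphi_s(x)$, and accept the $N$ point vertices $(x,f(x))$. For each $t$ and each $t$-block $C$, accept all $q/h$ vertices $(t,C,j,U)$ with
$$U(X)=\sum_sb_s\,\varphi_s(x^0)\,X^{\langle v_s,v_t\rangle}.$$
By (6), this is a candidate whose coefficient of $X^d$ is $b_t\varphi_t(x^0)$. These vertices thus have type $b_t$, and their edges are presented. By (8), $U(\theta_\sigma)=f(x^\sigma)$, so all $q$ neighbors of each of them are accepted.

The number of accepted block vertices lies between $N/2$ and $N$. We have accepted at most $2N=k$ vertices and earned at least $Nq/2=kq/4$. ■

Write $\mathrm{edges}(W,V)$ for the number of edges between vertex sets $W$ and $V$. The next lemma bounds what point vertices can earn in the round in which they are bought.

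**Lemma 3.4** *Fix $t$. Let $W$ be a set of at most $2^\kappa$ $t$-block vertices, and let $V$ be a set of point vertices. Then*
$$\mathrm{edges}(W,V)\le\varepsilon q|W|+\frac{\rho q}h|V| .$$

**Proof:** For each $t$-block $C$ and copy number $j$, apply Theorem 3.1 with
$$F=\{U:(t,C,j,U)\in W\},\qquad V_\sigma=\{a:(x^\sigma,a)\in V\}.$$
Sum the resulting inequalities. The $t$-blocks are disjoint, so each member of $V$ is counted at most once for each of the $q/h$ copy numbers. ■

Point vertices bought in earlier rounds are almost always of little use.

**Lemma 3.5** *Fix $t$ and a set $V$ of fewer than $2^\kappa$ point vertices. For all but at most $|V|$ values $b\in\mathbb F$, every $t$-block vertex of type $b$ has at most $2\varepsilon q$ neighbors in $V$.*

**Proof:** For a $t$-block $C$, let $V_C$ be the set of vertices of $V$ whose positions lie in $C$. Call a candidate $U$ *popular* for $C$ if $(x^\sigma,U(\theta_\sigma))\in V$ for more than $2\varepsilon q$ seeds.

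Suppose that there were a set $F$ of $|V_C|+1\le2^\kappa$ popular candidates. Theorem 3.1 would give
$$2\varepsilon q|F|<\varepsilon q|F|+\rho|V_C|,$$
which contradicts $\rho\le\varepsilon q$. Thus at most $|V_C|$ candidates are popular for $C$.

Over all $t$-blocks, there are at most $|V|$ popular pairs $(C,U)$. Each has at most one type, and this type does not depend on the copy number. ■

**Proof of Theorem 1.1:** Given $n$, let $r$ be the largest power of two with $r^{750}\le\log n$. By (9), the construction has at most $n$ vertices and at most $n$ edges. Add isolated vertices to obtain exactly $n$. With $c=1/750$ we have
$$g=2^{(\log n)^c}\le2^{2r}\le r^{r/3}.$$
Put $l=kq/4$. Then $l\ge gk$, and Lemma 3.3 proves the first claim.

For the second claim, by averaging over the algorithm's coins it suffices to consider a deterministic algorithm. It accepts at most $Bk$ vertices, and $Bk<2^\kappa$ by (7).

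Let $V_t$ be the set of point vertices accepted by the end of round $t$, and let $V_0$ be the set accepted before the first round. Let $W_t$ be the set of $t$-block vertices of type $b_t$ that are ever accepted. The profit in round $t$ is at most
$$\mathrm{edges}(W_t,V_{t-1})+\mathrm{edges}(W_t,V_t\setminus V_{t-1}).$$

The set $V_{t-1}$ depends only on $b_1,\dots,b_{t-1}$, so it is independent of $b_t$. Call round $t$ *exceptional* if $b_t$ is one of the values excluded by Lemma 3.5 for $V_{t-1}$. The probability that some round is exceptional is at most
$$\frac{hBk}{|\mathbb F|}\le h\,2^{-\kappa}\le\varepsilon .$$
Even then the total profit is at most $Bkq$, because every paid edge has an accepted block vertex as an endpoint.

If no round is exceptional, Lemmas 3.5 and 3.4 bound the total profit by
$$\sum_{t=1}^h\Big(3\varepsilon q|W_t|+\frac{\rho q}h|V_t\setminus V_{t-1}|\Big)\le Bkq\Big(3\varepsilon+\frac\rho h\Big).$$
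For large $r$, the expected profit is therefore at most
$$Bkq\Big(4\varepsilon+\frac\rho h\Big)=4Bl\,\big(4r^{-r}+r^{5-r/2}\big)\le Bl\,r^{-r/3}\le\frac{Bl}g .$$
Finally, take $B=1$. Every randomized algorithm then has a fixed sequence in the support on which its expected profit is at most $\mathrm{opt}/g$. ■

### 3.4 Other demand patterns and networks

**Proof of Corollary 1.2:** If $\psi$ is a disjunction, each customer pays when at least one of its listed products has been accepted. For such customers and a hard budget $k$, Theorem 1.1 of [AAF] gives a randomized $O(\log n\log m)$ competitive algorithm.

Otherwise $\psi$ has a minimal true set $I$ of variables with $|I|\ge2$. Apply Theorem 1.1 with $n_0=\lfloor n/(\ell+2)\rfloor$ vertices, obtaining $k$, $l$ and $g=\Omega(2^{(\log n)^c})$. The construction has $k\ge\ell$ for large $n$.

Add $|I|-2$ common products. For each of the at most $n_0$ arrival times, also add $\ell-|I|$ private products. There are at most $n$ products in all. Replace each arriving edge by a customer that places its two endpoints and the common products in the coordinates of $I$, and its private products in the other coordinates. Set the budget to $k+\ell\le2k$.

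The optimum is still at least $l$. By the minimality of $I$, a customer pays only if both of its endpoints or one of its private products have been accepted. Theorem 1.1 with $B=2$ bounds the expected number of payments of the first kind by $2l/g$. There are at most $2k\le2l/g$ payments of the second kind. The competitive ratio is thus at least $g/4$. ■

**Proof of Corollary 1.3:** Give the star one leaf for each vertex, and replace each arriving edge by the corresponding pair of leaves. Two distinct leaves are connected exactly when both of their links have been bought. The two problems are therefore identical. ■
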